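# Group-conditional conformal prediction below the square-root rate: Optimal sample complexity and the role of the convex hull

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a distribution-free prediction set hold its nominal coverage on every group of an infinite family while staying informative? Exact coverage is known to be possible for finite-dimensional families, and uniform convergence gives an error of order $1/\sqrt n$ for VC classes. We determine the optimal error for every bounded class of groups or covariate shifts, where coverage is averaged over the calibration sample as usual in conformal prediction. Up to logarithmic factors in the value and the arguments, the sample size needed for coverage error $b$ and excess quantile loss $\varepsilon$ is $\sup_{\varepsilon\le\delta\le1}\mathrm{fat}(b/\delta)/\delta^2$. Here $\mathrm{fat}$ is the fat-shattering dimension of the *symmetric convex hull* of the class. For fixed $\varepsilon$ no logarithm of $b$ is lost. In particular, the optimal error is of exact order $n^{-1/2-1/(2d)}$ for halfspaces in $\mathbb R^d$, it is $1/n$ up to logarithms for axis-parallel boxes, and it is polynomially smaller than $1/\sqrt n$ for every VC class.

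## 1 Introduction

Conformal prediction turns any trained model into prediction sets that contain the response with probability $1-\alpha$. This probability is an average over the population, so the sets may undercover one group and overcover another. Coverage conditional on the whole covariate cannot be achieved by informative sets (Vovk, 2012; Lei & Wasserman, 2014). Barber et al. (2021) therefore asked which guarantees between marginal and conditional coverage are attainable.

One line of work answers this through uniform convergence. Barber et al. (2021) obtained one-sided coverage on the groups of a VC class, with a slack of order $\sqrt{\mathrm{VC}/n}$ up to logarithms. Jung et al. (2023) gave two-sided guarantees for overlapping groups. Duchi (2025) and Bao et al. (2026) obtained errors of order $1/\sqrt n$ for classes of weight functions. Areces et al. (2024) showed that this order is necessary when coverage is measured *conditionally on the calibration sample*. Their lower bound does not apply to the usual conformal guarantee, which averages over that sample.

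A second line of work uses exchangeability. Gibbs et al. (2025) showed that a randomized quantile regression has *zero* coverage error on any finite-dimensional space of weights. They also treated infinite-dimensional classes by regularization. Weaker regularization reduces the coverage error, but eventually the sets become uninformative. To our knowledge, the smallest error compatible with informative sets has remained undetermined, even for halfspaces.

In this paper, we determine it for every bounded class. Our contributions are the following.

- We prove a minimax lower bound in terms of the fat-shattering dimension of the convex hull of the class. It holds for every randomized rule that thresholds the conformity score.
- We give two predictors that match this bound. The first is a linear program with a few randomly overwritten scores, and it loses no logarithm of the coverage error. The second attains the whole trade-off between coverage error and loss up to logarithms.
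- We derive explicit rates. For halfspaces in $\mathbb R^d$, coverage error $b_n\to0$ is compatible with vanishing excess loss if and only if $b_n n^{(d+1)/(2d)}\to\infty$.

**Other related work.** Our predictors use the randomized dual rule of Gibbs et al. (2025), and our coverage proofs follow their exchangeability argument. The new part of the upper bound is the control of the loss at regularization levels far below $1/\sqrt n$. For this we adapt random playout (Rakhlin et al., 2012) and following the perturbed leader (Kalai & Vempala, 2005). One step is a nonlinear analogue of the leverage reweighting of Cohen et al. (2015).

For binary classes, our complexity measure is essentially the $\gamma$-VC dimension of Alon et al. (2021). They introduced it to study boosting, related it to discrepancy, and computed it for halfspaces. Convex hulls also govern the minimax risk of linear estimators (Donoho et al., 1990; Hayakawa & Suzuki, 2020). Here the predictor may be nonlinear, and the hull appears because the coverage error is linear in the weight. Derumigny & Schmidt-Hieber (2023) proved general lower bounds on bias–variance trade-offs. Collina et al. (2026) studied the sample complexity of multicalibration, which concerns the realized predictor rather than its average.

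## 2 Problem setting and model

Fix $\alpha\in(0,1)$ and a conformity score $\rho(x,y)\in[0,1]$ trained on separate data. Write $S=\rho(X,Y)$, and let $P$ be the unknown law of $(X,S)$ on $\mathcal X\times[0,1]$. We observe $n$ independent calibration pairs from $P$, and $(X,S)$ denotes an independent test pair.

A *predictor* $\mathcal A$ is a possibly randomized rule that maps the calibration sample and $X$ to an interval $I=[0,T)$ or $I=[0,T]$, with $T\in[0,1]$. Its prediction set is $\{y:\rho(X,y)\in I\}$. For a class $\mathcal F$ of weight functions on $\mathcal X$, the *coverage error* is
$$
\mathrm{Err}_P(\mathcal A):=\sup_{f\in\mathcal F}\big|\mathbb E[f(X)(\mathbf 1\{S\notin I\}-\alpha)]\big|. \tag{1}
$$
The expectation is over all randomness, including the calibration sample. If $\mathbf 1_G\in\mathcal F$, an error of at most $b$ gives
$$
\big|\mathbb P(S\in I\mid X\in G)-(1-\alpha)\big|\le b/P(X\in G).
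$$
Other nonnegative weights describe covariate shifts.

The rule that returns everything with probability $1-\alpha$ and nothing otherwise has zero error, so we also need a measure of informativeness. We use the quantile loss
$$
\ell(t,s):=\alpha(t-s)+(s-t)_+=\max_{\eta\in[-\alpha,1-\alpha]}\eta(s-t).
$$
It charges for the size of the threshold and for the amount by which the score exceeds it. Put $\mathcal L_P(\mathcal A):=\mathbb E\,\ell(T,S)$, and $\mathcal L_P(g):=\mathbb E\,\ell(g(X),S)$ for a function $g$. The latter is minimized by the conditional $(1-\alpha)$-quantile.

We call $\mathcal A$ *$(b,\varepsilon)$-accurate* if, for every $P$,
$$
\mathrm{Err}_P(\mathcal A)\le b\qquad\text{and}\qquad \mathcal L_P(\mathcal A)\le\min_{t\in[0,1]}\mathcal L_P(t)+\varepsilon. \tag{2}
$$
The second condition only asks that $\mathcal A$ be nearly as good as ordinary split conformal prediction with infinite data. A weak requirement makes the lower bound stronger, and our predictors satisfy a stronger one. Let $n^*(b,\varepsilon)$ be the least $n$ for which a $(b,\varepsilon)$-accurate predictor exists.

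Throughout, $\beta:=\alpha(1-\alpha)$ and $[t]:=\min\{1,\max\{0,t\}\}$. The constants $c,C>0$ may change from line to line. They depend only on $\alpha$, except in Section 4.3 and Appendix C, where they may also depend on the class.

### 2.1 Model of weight functions

**Assumption 1.** The functions in $\mathcal F$ are measurable with values in $[-1,1]$, and $1\in\mathcal F$. Some countable subset of $\mathcal F$ is dense in it for pointwise convergence.

The last condition serves only to ensure measurability. Let $\mathcal H:=\mathrm{conv}(\mathcal F\cup-\mathcal F)$ and $\|g\|:=\inf\{\Lambda>0:g\in\Lambda\mathcal H\}$. Replacing $\mathcal F$ by $\mathcal H$ does not change (1).

For $x\in\mathcal X^m$, let $\mathcal H_x:=\{(h(x_i))_{i\le m}:h\in\mathcal H\}$, and let $\|\cdot\|_x$ be the gauge of its closure. Define
$$
\mathrm{fat}(\gamma):=\sup\{k:\ [-\gamma,\gamma]^k\subset\mathcal H_x\text{ for some }x\in\mathcal X^k\}.
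$$
This is the usual fat-shattering dimension of $\mathcal H$. Indeed, suppose that $(h_\sigma)_{\sigma\in\{\pm1\}^k}$ shatter $x$ with margin $\gamma$ around some levels. Then the functions $(h_\sigma-h_{-\sigma})/2$ shatter $x$ around zero. The convex hull of their traces has support function at least $\gamma\|\cdot\|_1$, so it contains the cube.

Our bounds are expressed through
$$
\Phi(b,\varepsilon):=\sup_{\varepsilon\le\delta\le1}\frac{\mathrm{fat}(b/\delta)}{\delta^2}.
$$
This quantity is nonincreasing in both arguments. Since $1\in\mathcal F$, it is at least $\varepsilon^{-2}$ when $b\le\varepsilon$.

## 3 Predictors

**Balanced quantile regression.** For $x\in\mathcal X^m$, put
$$
Q_m:=[-\alpha,1-\alpha]^m,\qquad B_x:=\Big\{z\in\mathbb R^m:\sup_{f\in\mathcal F}\Big|\sum_if(x_i)z_i\Big|\le m\Big\}.
$$
The support function of $B_x$ is $m\|\cdot\|_x$, and both sets contain $0$ in their interior. Hence, for a level $b>0$ and scores $\mathbf s\in[0,1]^m$, convex duality gives
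$$
V(x,\mathbf s):=\max_{\eta\in Q_m\cap bB_x}\langle\eta,\mathbf s\rangle=\min_{q\in\mathbb R^m}\Big\{\sum_i\ell(q_i,s_i)+mb\|q\|_x\Big\}. \tag{3}
$$
We always take the maximizer of least Euclidean norm. It is unique and thus equivariant under permutations.

Suppose that point $i$ is the test point, and let $\eta_i(s)$ be the $i$-th coordinate of the maximizer when its score is set to $s$. This is a subgradient of a convex function of $s$, so it is nondecreasing. Following Gibbs et al. (2025), we draw $U$ uniformly from $(0,1)$ and return
$$
I=\{s\in[0,1]:\alpha+\eta_i(s)<U\}. \tag{4}
$$

To bound the loss of this rule, we must limit the influence of the test point on the fit. The following two modifications do so while keeping the coverage guarantee.

**Predictor A: overwritten scores.** Fix integers $J,K$ with $JK\le n+1$.

1. Draw $k\in\{1,\dots,K\}$ and $j\in\{0,\dots,J-1\}$ uniformly and independently. Keep the test point and the first $kJ-1$ calibration points.
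2. Choose $j$ of these $kJ$ points uniformly at random, and overwrite their scores by independent Bernoulli$(\alpha)$ variables.
3. Apply (3) and (4). If the test score was overwritten, $\eta_i(s)$ does not depend on $s$, and $I$ is empty or full.

For halfspaces or boxes in a fixed dimension, (3) has polynomially many constraints. Membership in $I$ can then be decided in polynomial time.

**Predictor B: random tilt.** Insert the test point at a uniformly random position in the calibration list, so that there are $N=n+1$ points. Draw a mean-zero vector $\zeta\in\mathbb R^N$ whose law depends only on the list of covariates. This law is constructed in Appendix B.3. Apply (4) to the least-norm solution of
$$
\max_{\eta\in Q_N}\Big\{\langle\eta,\mathbf s\rangle-\tfrac4b\,\mathrm{dist}_1\big(\eta+\zeta,\tfrac b2B_x\big)\Big\}, \tag{5}
$$
where $\mathrm{dist}_1$ is the $\ell_1$-distance.

## 4 Convergence rate of predictors

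We give the lower bound first, then the upper bounds, and then compare the resulting rates with $1/\sqrt n$. Assumption 1 is in force throughout.

### 4.1 Minimax lower bound

**Theorem 1.** *Let $b>0$ and $\delta\in(0,1]$, and suppose that $\varepsilon\le c\,\delta/\log(e/\delta)$. Then*
$$
n^*(b,\varepsilon)\ge c\,\frac{\mathrm{fat}\big(2b/(\beta\delta)\big)}{\delta^2\log^2(e/\delta)}.
$$
*In particular, for all sufficiently small $\varepsilon$,*
$$
n^*(b,\varepsilon)\ge\frac{c}{\log^2(1/\varepsilon)}\,\Phi\big(Cb,\;C\varepsilon\log(1/\varepsilon)\big).
$$

The proof is in Appendix A. We perturb the law of the score by $\pm\delta$ on points shattered by $\mathcal H$. With too few samples the signs cannot be learned, so a predictor with small loss must stay near the unperturbed quantile. Its coverage errors then follow the unknown signs, and one function in the convex hull adds them all up.

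### 4.2 Upper bound

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and define
$$
\mathfrak R_m(b):=\sup_{x\in\mathcal X^m}\mathbb E\sup_{q\in\mathbb R^m}\Big\{\frac1m\sum_i\sigma_i[q_i]-b\|q\|_x\Big\}.
$$

**Proposition 1.** *For every $P$ and every $g$, Predictor A at level $b$ satisfies $\mathrm{Err}_P(\mathcal A)\le b$ and*
$$
\mathcal L_P(\mathcal A)\le\mathcal L_P(g)+b\|g\|+\mathfrak R_J(b)+\frac{1+\log K}{K}.
$$

The clipping in $\mathfrak R_m$ is important. Without it, the inner supremum is infinite with constant probability once $b\ll1/\sqrt m$. With it, we obtain the following bounds.

**Theorem 2.** *Let $0<b\le\varepsilon\le1/2$ and $\lambda:=\log^3(e/b)$. Suppose that one of the following holds:*

*(i) $n\ge C\varepsilon^{-1}\log^4(1/\varepsilon)\,\Phi(cb,c\varepsilon)$;*

*(ii) $n\ge C\lambda\,\Phi(cb/\lambda,\,c\varepsilon/\lambda)$.*

*Then Predictor A in case (i), or Predictor B in case (ii), with suitable parameters satisfies*
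$$
\mathrm{Err}_P(\mathcal A)\le b,\qquad\mathcal L_P(\mathcal A)\le\inf_g\Big\{\mathcal L_P(g)+\frac b2\|g\|\Big\}+\frac\varepsilon2 \tag{6}
$$
*for every $P$. In particular, it is $(b,\varepsilon)$-accurate.*

The proofs are in Appendix B. Theorem 1 and Theorem 2(ii) identify $n^*$ with $\Phi$ up to logarithmic factors in the value and the arguments. For fixed small $\varepsilon$, Theorem 1 with $\delta=1$ and Theorem 2(i) give
$$
c\,\mathrm{fat}(Cb)\le n^*(b,\varepsilon)\le C_\varepsilon\,\mathrm{fat}(cb)\qquad(0<b\le\varepsilon). \tag{7}
$$

### 4.3 Comparison with the uniform convergence rate

Let $b^*(n,\varepsilon):=\inf\{b:n^*(b,\varepsilon)\le n\}$ be the optimal coverage error.

**Corollary 1.** *Fix a sufficiently small $\varepsilon$. As $n\to\infty$, the following rates hold, with the constant function added to each class.*

| Class $\mathcal F$ | $b^*(n,\varepsilon)$ |
|---|---|
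| Halfspaces in $\mathbb R^d$ | $\Theta(n^{-1/2-1/(2d)})$ |
| Axis-parallel boxes in $\mathbb R^d$ | $\Omega(1/n)$ and $O(\log^{d-1/2}(n)/n)$ |
| Groups of VC dimension at most $v$, where $v\ge2$ | $O(n^{-1/2-1/(2v)})$ |
| Unit Hölder ball of order $\kappa$ on $[0,1]^d$ | $\Theta(n^{-\kappa/d})$ |

Thus $1/\sqrt n$ is not the optimal order for any VC class. The second row covers all leaves of all axis-aligned decision trees simultaneously. For halfspaces, we can also let $\varepsilon$ vanish.

**Corollary 2.** *Let $\mathcal F$ consist of the constant $1$ and the indicators of halfspaces in $\mathbb R^d$.*

*(i) For $b\le\varepsilon\le c$, up to a power of $\log(1/b)$,*
$$
n^*(b,\varepsilon)\asymp b^{-2d/(d+1)}\,\varepsilon^{-2/(d+1)}.
$$

*(ii) Let $0<b_n\to0$. There exist $(b_n,\varepsilon_n)$-accurate predictors for some $\varepsilon_n\to0$ if and only if $b_nn^{(d+1)/(2d)}\to\infty$. In that case, Predictor A can be tuned so that its loss also converges to that of the true conditional quantile for every $P$.*

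Solving (i) for $b$ gives $b\approx n^{-1/2}(n\varepsilon^2)^{-1/(2d)}$. The familiar rate $b\approx n^{-1/2}$ is the endpoint $\varepsilon\approx n^{-1/2}$ of this curve. Any polynomially larger tolerance in the loss yields a polynomially smaller coverage error.

## 5 Conclusion

We characterized the sample complexity of group-conditional coverage by the fat-shattering dimension of the convex hull of the weights. The characterization covers every bounded class and gives the exact rate for halfspaces at a fixed loss tolerance.

The results concern predictors that threshold a bounded score, and coverage averaged over the calibration sample. They do not improve coverage conditional on that sample. Logarithmic gaps remain when $\varepsilon$ vanishes. Predictor B relies on a fixed point, and we do not know whether its trade-off can be attained in polynomial time.

## A Proof of Theorem 1

Put $\gamma:=2b/(\beta\delta)$, and take $x\in\mathcal X^k$ with $k\ge1$ and $[-\gamma,\gamma]^k\subset\mathcal H_x$. If there is no such $x$, the claim is trivial. Set
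$$
v_0:=1-\alpha,\qquad r_0:=\delta\beta/8,\qquad L:=2\log(1+1/r_0),
$$
$$
\psi(v):=\int_0^v\frac{du}{L(|u-v_0|+r_0)},\qquad \chi(v):=\mathbf 1\{v>v_0\}-\alpha.
$$
The map $\psi$ is strictly increasing from $[0,1]$ into $[0,1]$. Moreover, $\int_0^1\chi=0$, $\int_0^1\chi^2=\int_{v_0}^1\chi=\beta$, and $\int_0^1|\chi|=2\beta\le1/2$.

For $\sigma\in\{\pm1\}^k$, define $P_\sigma$ as follows. Draw $j$ uniformly from $\{1,\dots,k\}$, draw $v$ with density $1+\sigma_j\delta\chi$ on $[0,1]$, and set $(X,S)=(x_j,\psi(v))$.

Let $\mathcal A$ be $(b,\varepsilon)$-accurate with $n$ samples. Below, $j$ is the index of the test point, and expectations also average over a uniform $\sigma$. Let $F(t)$ be the Lebesgue measure of $\{v\in[0,1]:\psi(v)\le t\}$, and put $r:=|F(T)-v_0|$.

**Coverage forces $r$ to be large.** Given $\sigma$, $j$ and $I$, the miscoverage probability is
$$
\pi=\alpha+(v_0-F(T))+\sigma_j\delta\int_{F(T)}^1\chi.
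$$
Hence $\sigma_j(\pi-\alpha)\ge\delta\beta-2r$. For each $\sigma$, some function in $\mathcal H$ equals $\gamma\sigma_j$ at every $x_j$. The coverage condition therefore gives $\gamma\,\mathbb E[\sigma_j(\pi-\alpha)]\le b$. Since $b/\gamma=\delta\beta/2$, we obtain
$$
\mathbb E r\ge\delta\beta/4. \tag{8}
$$

**Small loss forces $r$ to be small.** Let $t_0:=\psi(v_0)$. Given $\sigma$, $j$ and $T$, the loss of $T$ minus that of $t_0$ is $e(T)+\sigma_j\delta u(T)$, where
$$
e(t):=\int_0^1\big(\ell(t,\psi)-\ell(t_0,\psi)\big)\,dv,\qquad u(t):=\int_0^1\big(\ell(t,\psi)-\ell(t_0,\psi)\big)\chi\,dv.
$$
We have $|u|\le1/2$. Since $e'(t)=F(t)-v_0$, a change of variables gives
$$
e(T)\ge\int_0^r\frac{z\,dz}{L(z+r_0)}\ge\frac{r-r_0}{2L}.
$$

The $\chi^2$-divergence of $P_\sigma$ from the law obtained by setting $\sigma_j=0$ is $\delta^2\beta/k$, and this bounds the Kullback–Leibler divergence. By Pinsker's inequality and the triangle inequality, flipping $\sigma_j$ changes the law of the calibration sample by at most $\delta\sqrt{n/k}$ in total variation. Thus $|\mathbb E[\sigma_ju(T)]|\le\delta\sqrt{n/k}$. The loss condition in (2), applied with $t=t_0$, now yields
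$$
\mathbb E r\le r_0+2L\big(\varepsilon+\delta^2\sqrt{n/k}\big).
$$

If $\varepsilon\le\delta\beta/(64L)$ and $\delta\sqrt{n/k}\le\beta/(64L)$, the right side is at most $3\delta\beta/16$. This contradicts (8). Therefore $\varepsilon\le\delta\beta/(64L)$ implies $n>k\beta^2/(64L\delta)^2$. As $L\le C\log(e/\delta)$, the first assertion follows. The second follows by taking the supremum over $\delta\in[C\varepsilon\log(1/\varepsilon),1]$. ∎

## B Proofs of Proposition 1 and Theorem 2

### B.1 Auxiliary lemmas

We use two known facts about a set $A\subset[-1,1]^m$. Let $\mathcal N(t)$ be its covering number in the norm $\|\cdot\|_2/\sqrt m$. Mendelson & Vershynin (2003, Theorem 1) proved that, for absolute constants $c_0,C_0$,
$$
\log\mathcal N(t)\le C_0\,\mathrm{fat}_A(c_0t)\log(2/t)\qquad(0<t<1), \tag{9}
$$
where $\mathrm{fat}_A$ is the fat-shattering dimension of $A$. Dudley's entropy bound, in its truncated form, states that
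$$
\mathbb E\sup_{z\in A}\frac{\langle\sigma,z\rangle}m\le4\tau+\frac{12}{\sqrt m}\int_\tau^1\sqrt{\log\mathcal N(t)}\,dt\qquad(0<\tau<1). \tag{10}
$$

**Lemma 1.** *Let $0<b\le\varepsilon\le1/2$ and $m\ge C\log^3(1/\varepsilon)\,\Phi(cb,c\varepsilon)$. Let $\varphi:\mathbb R\to[-1,1]$ be nondecreasing and $1$-Lipschitz, with $\varphi(0)=0$. Then, for all $x\in\mathcal X^m$ and $w\in(0,1]^m$,*
$$
\mathbb E\sup_q\Big\{\frac1m\sum_i\sigma_i\varphi(w_iq_i)-b\|q\|_x\Big\}\le\varepsilon.
$$

*Proof.* Take $c\le\min\{c_0/32,1/128\}$. For $u\in[\varepsilon/4,2]$, let
$$
A_u:=\{(\varphi(w_iq_i))_i:q\in(u/b)\mathcal H_x\},\qquad G_u:=\sup_{z\in A_u}\langle\sigma,z\rangle/m\ \ge0.
$$
Each map $q_i\mapsto\varphi(w_iq_i)$ is nondecreasing and $1$-Lipschitz. Hence $\mathrm{fat}_{A_u}(t)\le\mathrm{fat}(tb/u)$.

For $t\in[u/32,1]$, the number $\delta:=u/(32t)$ lies in $[c\varepsilon,1]$, so
$$
\mathrm{fat}_{A_u}(c_0t)\le\mathrm{fat}(cb/\delta)\le\Big(\frac u{32t}\Big)^2\Phi(cb,c\varepsilon).
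$$
By (9) and (10) with $\tau=u/32$,
$$
\mathbb EG_u\le\frac u8+C'u\sqrt{\Phi(cb,c\varepsilon)\log^3(1/\varepsilon)/m}\le\frac u4.
$$

The Efron–Stein inequality gives $\mathrm{Var}\,G_u\le1/m$. Since $(y-u/4)_+\le y^2/u$ for all real $y$, we get $\mathbb E(G_u-u/2)_+\le1/(mu)$.

Let $u_j:=2^j\varepsilon/4$. Vectors with $b\|q\|_x\ge1$ contribute at most zero. Splitting the others according to the value of $b\|q\|_x$ bounds the supremum by
$$
G_{u_0}+\sum_{j\ge1:\,u_j\le2}(G_{u_j}-u_j/2)_+.
$$
Its expectation is at most $\varepsilon/16+4/(m\varepsilon)$. This is at most $\varepsilon$ because $m\ge8/\varepsilon^2$. ∎

The next lemma expresses the loss of rule (4) as a difference of two optimal values.

**Lemma 2.** *Fix all inputs of (3) except the test score $s$, and write the value as $V(s)$. Let $Z$ be Bernoulli$(\alpha)$. The threshold $T$ of (4) satisfies*
$$
\mathbb E_U\,\ell(T,s)=V(s)-\mathbb EV(Z)+\beta\qquad(s\in[0,1]).
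$$

*Proof.* For almost every $s$, the derivative of the left side is $\mathbb P(T<s)-\alpha=\eta_i(s)=V'(s)$. Both functions are Lipschitz, so they differ by a constant on $[0,1]$. For $t\in[0,1]$ we have
$$
\ell(t,Z)=(Z-\alpha)(Z-t), \tag{11}
$$
whose expectation is $\beta$ for every $t$. Evaluating at $s=Z$ and averaging identifies the constant. ∎

### B.2 Proofs of Proposition 1 and Theorem 2(i)

**Coverage.** Condition on $k$ and $j$, and put $M:=kJ$. After overwriting, the $M$ pairs are exchangeable, and the maximizer $\eta$ computed from them is equivariant. Give the test point index $M$. Given everything except $U$, it is miscovered with probability $\alpha+\eta_M$. Hence, for $f\in\mathcal F$,
$$
\mathbb E[f(X)(\mathbf 1\{S\notin I\}-\alpha)]=\mathbb E\Big[\frac1M\sum_{i=1}^Mf(X_i)\eta_i\Big]\in[-b,b].
$$

**Loss.** Let $W(m,j)$ be the expected value of (3) on $m+j$ independent points, of which $m$ have true scores and $j$ have overwritten scores. Set $W(0,0)=0$. We need three properties.

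First, concatenating feasible vectors of two samples gives a feasible vector of their union. Thus
$$
W(m,j)\ge W(m,0)+W(0,j). \tag{12}
$$
Second, taking $q_i=g(X_i)$ in (3) gives
$$
W(m,0)\le m\big(\mathcal L_P(g)+b\|g\|\big). \tag{13}
$$
Third, clipping $q_i$ does not increase its loss. By (11),
$$
\frac{W(0,J)}J\ge\beta-\mathbb E\sup_q\Big\{\frac1J\sum_i(Z_i-\alpha)[q_i]-b\|q\|_x\Big\}\ge\beta-\mathfrak R_J(b). \tag{14}
$$
For the last step, note that $Z_i-\alpha$ is centered and lies in $[-1,1]$. It therefore equals $\mathbb E[\sigma_i\mid Z_i]$ for suitably coupled uniform signs, and Jensen's inequality applies.

Condition on $k$, $j$ and the event that the test score is not overwritten. By Lemma 2, the expected loss is then
$$
\beta+W(kJ-j,j)-W(kJ-j-1,j+1)\ \ge0.
$$
The complementary event has probability $j/(kJ)\le1/k$, and the loss is always at most $1$. The average over $j$ telescopes. With (12), the expected loss given $k$ is at most
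$$
\beta+\frac{W(kJ,0)-W((k-1)J,0)-W(0,J)}J+\frac1k.
$$
The average over $k$ telescopes again, so
$$
\mathcal L_P(\mathcal A)\le\frac{W(KJ,0)}{KJ}+\beta-\frac{W(0,J)}J+\frac{1+\log K}K.
$$
Now (13) and (14) prove Proposition 1.

For Theorem 2(i), run Predictor A at level $b/2$. Lemma 1 with $\varphi=[\cdot]$ provides $J\le C\log^3(1/\varepsilon)\Phi(cb,c\varepsilon)$ such that $\mathfrak R_J(b/2)\le\mathfrak R_J(b/4)\le\varepsilon/4$. Choose $K\le C\varepsilon^{-1}\log(1/\varepsilon)$ with $(1+\log K)/K\le\varepsilon/4$. This gives (6). Finally, (6) implies (2), because $\|t\|\le1$ for constants $t\in[0,1]$ and $b\le\varepsilon$. ∎

### B.3 Proof of Theorem 2(ii)

Condition on the list $(x_i,s_i)_{i\le N}$, including the true test score. The position of the test point remains uniform. Let $I_i$ and $T_i$ be the output when that position is $i$. It suffices to prove, for all $f\in\mathcal F$ and all $g$, that
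$$
\Big|\sum_if(x_i)\big(\mathbb P(s_i\notin I_i)-\alpha\big)\Big|\le Nb, \tag{15}
$$
$$
\sum_i\mathbb E\,\ell(T_i,s_i)\le\sum_i\ell(g(x_i),s_i)+\frac{Nb}2\|g\|+\frac{N\varepsilon}2. \tag{16}
$$

Put $a:=\min\{\alpha,1-\alpha\}$ and $R:=4/b$. Choose an integer $r$ with $10\le r\le C\log(e/b)$ and $6e^{-ar/2}\le b^2/64$. Set
$$
b_0:=\frac b{C_1r^3},\qquad\varepsilon_0:=\frac\varepsilon{C_1r^3},\qquad\theta:=r^{-3},
$$
where $C_1\ge4$ is a large constant. By (ii), Lemma 1 applies with $(N,b_0,\varepsilon_0)$. We write $\circ$ for the coordinatewise product.

**Step 1: weights.** For $w\in[\theta/2,1]^N$, let $D_w:=\{z\in[-1,1]^N:w\circ z\in b_0B_x\}$. For a sign vector $\sigma$, duality gives
$$
\min_{z\in D_w}\|\sigma-z\|_1=N-\max_{z\in D_w}\langle\sigma,z\rangle=\sup_q\Big\{\sum_i\big(1-|\sigma_i-w_iq_i|\big)-Nb_0\|q\|_x\Big\}.
$$
We have $1-|\sigma_i-t|\le\sigma_i\varphi(t)$, where $\varphi$ clips to $[-1,1]$. By Lemma 1, the expectation of this minimum is at most $N\varepsilon_0$.

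Let $z^w(\sigma)$ be the unique minimizer of $\|\sigma-z\|_1+\|\sigma-z\|_2^2$ over $D_w$, and put $\mu_i(w):=\mathbb E|\sigma_i-z^w_i(\sigma)|\le2$. On the cube, this objective lies between $\|\sigma-z\|_1$ and $3\|\sigma-z\|_1$. Hence
$$
\sum_i\mu_i(w)\le3N\varepsilon_0.
$$

The convex bodies $D_w$ contain a fixed neighborhood of $0$ and vary continuously with $w$, so each $\mu_i$ is continuous. By Brouwer's theorem, the map $w\mapsto(\theta/\max\{\theta,\mu_i(w)\})_i$ has a fixed point in $[\theta/2,1]^N$. Select one measurably in $x$. Since $w_i<1$ requires $\mu_i(w)>\theta$, it satisfies
$$
w_i\mu_i(w)\le\theta\ \text{ for all }i,\qquad\#\{i:w_i<1\}\le3r^3N\varepsilon_0. \tag{17}
$$

**Step 2: the tilt.** Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^{r^3}$, and define
$$
\zeta:=\frac1r\sum_lw\circ\sigma^l,\qquad\xi:=\frac1r\sum_lw\circ\big(\sigma^l-z^w(\sigma^l)\big).
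$$
Then
$$
\mathbb E\zeta=0,\qquad\zeta-\xi\in r^2b_0B_x\subset\tfrac b4B_x,\qquad\mathbb E\|\xi\|_1\le3r^2N\varepsilon_0. \tag{18}
$$

By (17), $|\xi_i|\le2Y_i/r$, where $Y_i$ is a sum of independent $[0,1]$-valued variables with $\mathbb EY_i\le1/2$. Hence $\mathbb Ee^{Y_i}\le e^{(e-1)/2}\le3$. Using $y_+\le e^y$, the quantity $\Xi:=\sum_i(|\xi_i|-a)_+$ satisfies
$$
\mathbb E\,\Xi\le6Ne^{-ar/2}\le Nb^2/64. \tag{19}
$$

**Step 3: coverage.** Let $\eta'\in Q_N$ be $-\xi$ clipped to $[-a,a]^N$. By (18), $\mathrm{dist}_1(\eta'+\zeta,\frac b2B_x)\le\Xi$. Compare the maximizer $\eta$ of (5) with $\eta'$. Since $\langle\eta-\eta',\mathbf s\rangle\le N$, we get
$$
\mathrm{dist}_1\big(\eta+\zeta,\tfrac b2B_x\big)\le N/R+\Xi.
$$
Moreover, $\mathbb P(s_i\notin I_i)-\alpha=\mathbb E\eta_i=\mathbb E(\eta_i+\zeta_i)$. The left side of (15) is therefore at most $N(b/2+b/4+b^2/64)\le Nb$.

**Step 4: loss of the fitted values.** Problem (5) is dual to
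$$
\min_{\|q\|_\infty\le R}\Big\{\sum_i\ell(q_i,s_i)-\langle\zeta,q\rangle+\frac{Nb}2\|q\|_x\Big\}. \tag{20}
$$
Indeed, both arise from the convex-concave function $\langle\eta,\mathbf s-q\rangle-\langle\zeta,q\rangle+\frac{Nb}2\|q\|_x$, and any pair of solutions is a saddle point of it. Let $q$ be the least-norm solution of (20).

Since $s_i\in[0,1]$, we have $\ell(q_i,s_i)\ge\ell([q_i],s_i)+a|q_i-[q_i]|$. By (18),
$$
\langle\zeta,q\rangle\le\frac{Nb}4\|q\|_x+\|\xi\|_1+a\sum_i|q_i-[q_i]|+R\,\Xi.
$$
If $\|g\|>R$, then (16) is trivial. Otherwise $(g(x_i))_i$ is feasible in (20). Comparing $q$ with it and taking expectations gives
$$
\sum_i\mathbb E\,\ell([q_i],s_i)+\frac{Nb}4\mathbb E\|q\|_x\le\sum_i\ell(g(x_i),s_i)+\frac{Nb}2\|g\|+3r^2N\varepsilon_0+\frac{Nb}{16}. \tag{21}
$$

**Step 5: from fitted values to thresholds.** Fix $i$ and all coordinates of $\zeta$ other than $\zeta_i$. Let $q_i(s,z)$ be the $i$-th coordinate of the solution of (20) when $s_i$ is replaced by $s$ and $\zeta_i$ by $z$. Put $G(z):=[q_i(s_i,z)]$.

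We use the following elementary fact. If $q$ minimizes $\Psi(q)-vq_i$ and $q'$ minimizes $\Psi(q)-v'q_i$, where $v<v'$, then $q_i\le q_i'$. This follows by adding the two optimality inequalities. In particular, $G$ is nondecreasing.

At a saddle point $(q,\eta)$ for the input $(s,z)$, the vector $q$ also minimizes (20) with its $i$-th loss term replaced by $\eta_i(s-q_i)$. It thus minimizes $\Psi(q)-(z+\eta_i)q_i$ for a function $\Psi$ that depends on neither $s$ nor $z$. Since $\eta_i$ ranges over an interval of length $1$,
$$
q_i(s_i,\zeta_i-2)\le q_i(s,\zeta_i)\le q_i(s_i,\zeta_i+2)\qquad\text{for all }s\in[0,1].
$$
A score $s$ below the left side has $\eta_i(s)=-\alpha$ and is accepted. A score above the right side has $\eta_i(s)=1-\alpha$ and is rejected. Consequently,
$$
|T_i-[q_i]|\le G(\zeta_i+2)-G(\zeta_i-2). \tag{22}
$$

Suppose that $w_i=1$. Then $\zeta_i=(2\nu-r^3)/r$ with $\nu\sim\mathrm{Bin}(r^3,1/2)$. Define
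$$
\Delta(j):=G\Big(\frac{2j+2-r^3}r\Big)-G\Big(\frac{2j-r^3}r\Big)\ge0,
$$
and let $\nu'\sim\mathrm{Bin}(r^3-1,1/2)$. The right side of (22) equals $\sum_{h=-r}^{r-1}\Delta(\nu+h)$ and is at most $1$. Also, $\mathbb E\Delta(\nu')=2\,\mathbb E[\sigma_i^1G(\zeta_i)]$.

Within distance $r^2+r$ of $r^3/2$, ratios of consecutive binomial probabilities are $1+O(1/r)$. The same holds for $\mathbb P(\nu=j)/\mathbb P(\nu'=j)$. Hence
$$
\mathbb P(\nu=j)\le C\,\mathbb P(\nu'=j+h)\qquad\text{whenever }|j-r^3/2|\le r^2\text{ and }|h|\le r.
$$
By Hoeffding's inequality, the other values of $\nu$ have total probability at most $2e^{-2r}\le b^2/64$. Therefore, for an absolute constant $C_2$,
$$
\mathbb E|T_i-[q_i]|\le C_2r\,\mathbb E\big[\sigma_i^1[q_i]\big]+b^2/64.
$$

If $w_i<1$, we use $|T_i-[q_i]|\le1$ instead. In this case $\mathbb E[\sigma^1_i[q_i]]\ge0$ still holds, because $G$ is nondecreasing. We sum over $i$, use (17), and apply Lemma 1 to $\sigma^1$ with $\varphi=[\cdot]$ and unit weights. This gives
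$$
\sum_i\mathbb E|T_i-[q_i]|\le C_2rN\big(\varepsilon_0+b_0\mathbb E\|q\|_x\big)+Nb^2/64+3r^3N\varepsilon_0.
$$

Add this to (21), using that $\ell$ is $1$-Lipschitz. For large $C_1$ we have $C_2rb_0\le b/4$, so the term in $\mathbb E\|q\|_x$ is absorbed. The remaining error terms sum to at most
$$
N\big((6+C_2)r^3\varepsilon_0+b/16+b^2/64\big)\le N\varepsilon/2.
$$
This proves (16). ∎

## C Proofs of Corollaries 1 and 2

We first estimate $\mathrm{fat}$. The estimates for halfspaces and VC classes are due to Alon et al. (2021), and we include the short arguments for completeness.

**Upper estimates.** If $[-\gamma,\gamma]^k\subset\mathcal H_x$, then $\sup_{f\in\mathcal F}|\sum_i\sigma_if(x_i)|\ge\gamma k$ for every sign vector $\sigma$. So $\gamma k$ is at most the discrepancy of $\mathcal F$ on $x$.

Matoušek (1995) proved that a set system on $k$ points has discrepancy $O(k^{1/2-1/(2v)})$ if it has $O(m^v)$ traces on every $m$ points, where $v>1$. This gives $\mathrm{fat}(\gamma)\le C\gamma^{-2v/(v+1)}$. It applies to classes of VC dimension at most $v$ by Sauer's lemma, and to halfspaces with $v=d\ge2$. For $d=1$, alternating signs give the same bound.

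Boxes have discrepancy $O(\log^{d-1/2}k)$ (Nikolov, 2017). Hence they satisfy $\mathrm{fat}(\gamma)\le C\gamma^{-1}\log^{d-1/2}(e/\gamma)$.

**Lower estimate for halfspaces.** We use a Fourier form of the bound of Alexander (1990). Let $x_1,\dots,x_k$ be the grid $\{1/m,\dots,1\}^d$, so that $k=m^d$. For $z\in\mathbb R^k$, put
$$
D(z):=\sup_{f\in\mathcal F}\Big|\sum_jz_jf(x_j)\Big|,\qquad\hat z(\omega):=\sum_jz_je^{-\mathrm i\omega\cdot x_j}.
$$
Let $u$ be a unit vector and $A:=\sqrt d$. The function $t\mapsto\sum_jz_j\mathbf 1\{u\cdot x_j\ge t\}$ on $[-A,A]$ is bounded by $D(z)$ in absolute value. Its Fourier transform at $\tau$ is $(\hat z(0)e^{\mathrm i\tau A}-\hat z(\tau u))/(\mathrm i\tau)$, and $|\hat z(0)|\le D(z)$. By Plancherel's theorem, $\int_1^\infty|\hat z(\tau u)|^2\tau^{-2}d\tau\le CD(z)^2$. Integrating over $u$ gives
$$
\int_{\|\omega\|_2\ge1}|\hat z(\omega)|^2\|\omega\|_2^{-d-1}\,d\omega\le CD(z)^2.
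$$

On the period cube $[2\pi m,4\pi m]^d$, the integral of $|\hat z|^2$ equals $(2\pi m)^d\|z\|_2^2$. Hence
$$
D(z)\ge cm^{-1/2}\|z\|_2\ge cm^{-(d+1)/2}\|z\|_1.
$$
Since $D$ is the support function of the polytope $\mathcal H_x$, this polytope contains the cube of radius $cm^{-(d+1)/2}$. Together with the upper estimate, we get $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$ on $(0,1]$, where $p:=2d/(d+1)$.

**Proof of Corollary 1.** Boxes can isolate each of $k$ distinct points, so they satisfy $\mathrm{fat}(\gamma)\ge\lfloor1/\gamma\rfloor$. The Hölder ball is convex and symmetric, and it has $\mathrm{fat}(\gamma)\asymp\gamma^{-d/\kappa}$. Here the lower bound comes from disjoint bumps of width of order $\gamma^{1/\kappa}$, and the upper bound from the classical sup-norm entropy estimate $O(\gamma^{-d/\kappa})$. Substituting all these estimates into (7) and solving for $b$ gives the table. ∎

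**Proof of Corollary 2.** Since $p<2$, we have $\Phi(b,\varepsilon)\asymp b^{-p}\varepsilon^{p-2}$ for $b\le\varepsilon$. Part (i) follows from Theorem 1 and Theorem 2(ii).

For (ii), suppose first that $nb_n^p\to\infty$. Then the condition of Theorem 2(i) holds for some $\varepsilon_n\ge b_n$ that tends to zero slowly enough.

Next, a finite signed measure that vanishes on all halfspaces has zero Fourier transform. So the span of halfspace indicators is dense in $L_1(P_X)$. Every function in this span has finite norm $\|g\|$, and $\mathcal L_P$ is $1$-Lipschitz on $L_1(P_X)$. By (6), the limit superior of the loss is at most the infimum of $\mathcal L_P$ over measurable functions. No predictor has a smaller loss, so the loss converges to that infimum.

Conversely, suppose that $(b_n,\varepsilon_n)$-accurate predictors exist with $\varepsilon_n\to0$. For every fixed $\delta\in(0,1]$, Theorem 1 applies for large $n$ and gives
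$$
\liminf_{n\to\infty}nb_n^p\ge c\,\delta^{p-2}/\log^2(e/\delta).
$$
Letting $\delta\to0$ shows that $nb_n^p\to\infty$. ∎
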